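# The price of debiasing Sinkhorn barycenters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased Sinkhorn barycenters remove the blur of entropic optimal transport. The iteration of Janati, Cuturi and Gramfort computes them with one more kernel product per step than iterative Bregman projections (IBP), which suggests that debiasing is computationally free. We show that it is not, for any randomized algorithm that sees the kernel through matrix-vector products. Take two inputs and a squared Euclidean cost bounded by twice the regularization. IBP then reaches accuracy $\delta$ with $O(\log(1/\delta))$ products. In contrast, locating the debiased barycenter on $n$ points to within $c/\log^2 n$ can require $\Omega(n/\log n)$ products, nearly enough to read the whole kernel. For the objective value, we prove that the optimal rate after $T$ products is $T^{-3}$, up to logarithmic factors in $T$ and $n$. The lower bounds hold for two Dirac masses, and the matching algorithm works for arbitrary inputs.

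## 1. Introduction

Entropic barycenters are popular largely because they can be computed by repeatedly applying one kernel matrix. Fix a support of $n\ge2$ points, a cost matrix $\mathbf C$, a regularization $\varepsilon>0$, and the kernel $\mathbf K=e^{-\mathbf C/\varepsilon}$. For $\alpha,\beta$ in the closed simplex $\Delta_n$, let

$$\mathrm{OT}_\varepsilon(\alpha,\beta)=\min_{\pi\ge0,\ \pi\mathbb 1=\alpha,\ \pi^\top\mathbb 1=\beta}\langle \mathbf C,\pi\rangle+\varepsilon\,\mathrm{KL}(\pi\,|\,\alpha\otimes\beta),$$

$$S_\varepsilon(\alpha,\beta)=\mathrm{OT}_\varepsilon(\alpha,\beta)-\tfrac12\mathrm{OT}_\varepsilon(\alpha,\alpha)-\tfrac12\mathrm{OT}_\varepsilon(\beta,\beta).$$

Given inputs $\alpha_1,\dots,\alpha_m$ and positive weights $w_k$ summing to one, the debiased barycenter $\alpha^\star$ minimizes

$$F(\alpha)=\sum_{k=1}^m w_kS_\varepsilon(\alpha_k,\alpha),\qquad \alpha\in\Delta_n .$$

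We write $F^\star$ for the minimum.

The classical entropic barycenter is computed by IBP (Benamou et al., 2015) and is blurred. Janati et al. (2020) proved that $S_\varepsilon$ removes this blur for Gaussians of equal variance. They also gave an iteration using $2m+1$ kernel products per step, against $2m$ for IBP. On a Gaussian example they observed the same linear convergence as IBP, and they left the analysis open. The Frank–Wolfe method of Luise et al. (2019) has objective error $O(1/T)$ after $T$ steps, and standard acceleration (Nesterov, 2005) gives $O(\log n/T^2)$. We know of no earlier lower bound for this problem. The NP-hardness theorem of Altschuler and Boix-Adserà (2022) concerns unregularized barycenters with free support and many inputs.

The closest results come from oracle complexity. Braverman et al. (2020) and Sun et al. (2019) used Gaussian and Wishart matrices to prove lower bounds for linear algebra, and our probabilistic step follows their method. For matrix games, Kornowski and Shamir (2025) and Karmarkar et al. (2026) showed that the deterministic complexity is $\delta^{-2/3}$ up to logarithms. Ouyang (2026) obtained the rate $T^{-3}$ for convex quadratics over the $\ell_1$ ball.

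These results do not transfer directly in either direction. A hard matrix for our problem must be a Gaussian kernel matrix, which is a nonlinear constraint on its entries. An algorithm must handle an objective that is neither bilinear nor quadratic, and whose Euclidean smoothness constant can be of order $n$.

**Main contributions.** (1) We rule out a dimension-free linear rate for every kernel-product algorithm. In the worst case, approximating $\alpha^\star$ itself takes a nearly linear number of products. The main new ingredient is an exact embedding of an ill-conditioned matrix into a Gaussian kernel, with only logarithmic loss. (2) We determine the optimal rate for the objective, through a randomized lower bound and a deterministic upper bound.

Section 2 states the theorems. Section 3 proves the lower bounds, Section 4 gives the algorithm, and Section 5 discusses consequences.

## 2. Kernel products and the cost of debiasing

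**Notation.** The symbol $\odot$ denotes the entrywise product. Logarithms, exponentials and quotients of arrays are entrywise. We write $|\cdot|$ for the Euclidean norm and $\operatorname{osc}v=\max v-\min v$. Positive constants $c,C$ may change from line to line. In all proofs we rescale the cost so that $\varepsilon=1$.

**The model.** An instance is *$\Lambda$-admissible* if $\mathbf C$ is symmetric with zero diagonal, $0\le \mathbf C_{ij}\le\Lambda\varepsilon$, and $\mathbf K$ is positive semidefinite. An algorithm receives $n,\varepsilon,\Lambda$, the weights and the inputs. It learns about $\mathbf K$ only through exact products $v\mapsto\mathbf Kv$, for adaptively chosen $v\in\mathbb R^n$. It may use randomness and unlimited computation, and it returns some $\hat\alpha\in\Delta_n$. Note that $n$ products always suffice.

**Sinkhorn potentials and IBP.** For $\alpha\in\Delta_n$, the potentials are the unique solutions of

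$$e^{-f_k}=\mathbf K(e^{g_k}\odot\alpha),\qquad e^{-g_k}=\mathbf K(e^{f_k}\odot\alpha_k),\qquad e^{-h}=\mathbf K(e^{h}\odot\alpha),\tag{1}$$

normalized by $\langle\alpha_k,e^{f_k}\rangle=1$. We have $\mathrm{OT}_1(\alpha,\alpha)=2\langle h,\alpha\rangle$, and $F$ is convex with $\nabla F=\sum_kw_kg_k-h$ (Feydy et al., 2019).

By Birkhoff's theorem, for every $\beta\in\Delta_n$ the map $v\mapsto\log\mathbf K(e^v\odot\beta)$ contracts the seminorm $\operatorname{osc}$ by the factor $\tanh(\Lambda/2)$ (see Franklin and Lorenz, 1989). Sinkhorn's algorithm therefore computes each potential to uniform accuracy $\zeta$ with $O_\Lambda(\log(1/\zeta))$ products. For $h$, one averages the two potentials of the pair $(\alpha,\alpha)$.

The same classical argument covers IBP with two inputs. Its updates are $a_k=\alpha_k/\mathbf Kb_k$, then $\alpha=\prod_k(\mathbf Ka_k)^{w_k}$, then $b_k=\alpha/\mathbf Ka_k$. Let stars denote a fixed point, and put $D=\sum_k\operatorname{osc}\log(\mathbf Ka_k/\mathbf Ka_k^*)\le4\Lambda$. Then $\sum_k\operatorname{osc}\log(b_k/b_k^*)\le(w_2+w_1)D=D$, so each iteration multiplies $D$ by at most $\tanh^2(\Lambda/2)$. Thus IBP finds its own barycenter to $\ell_1$ accuracy $\delta$ with $O_\Lambda(\log(1/\delta))$ products, whatever $n$ is.

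**Debiased barycenters.** Call an instance *elementary* if it is $2$-admissible, its cost is the squared distance between distinct points of a Euclidean space, and its inputs are two Dirac masses of weight $1/2$. On these instances, one normalized IBP iteration is exact. The debiased barycenter is unique by Lemma 1 below.

**Theorem 1 (Hardness of the barycenter).** *There are absolute constants $c,C,T_0>0$ with the following property. For every $T\ge T_0$ there is an $n\in[T,CT\log T]$ such that, for every randomized algorithm using at most $T$ products, some elementary instance on $n$ points satisfies, with probability at least $1/3$,*

$$W_1(\hat\alpha,\alpha^\star)\ge\frac{c\sqrt\varepsilon}{\log^2T},\qquad\text{and hence}\qquad\|\hat\alpha-\alpha^\star\|_1\ge\frac{c}{\log^2T}.$$

**Theorem 2 (Cubic lower bound).** *With the same quantifiers, some elementary instance on $n$ points satisfies, with probability at least $1/3$,*

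$$F(\hat\alpha)-F^\star\ge\frac{c\,\varepsilon}{(T\log T)^3}.$$

*Proofs.* See Section 3.

The exponent in Theorem 2 cannot be improved.

**Theorem 3 (Cubic upper bound).** *For every $\delta\in(0,1/2]$, a deterministic algorithm achieves $F(\hat\alpha)-F^\star\le\delta\varepsilon$ on all $\Lambda$-admissible instances with*

$$O_\Lambda\big(m\,\delta^{-1/3}\log^5(n/\delta)\big)$$

*products.*

*Proof.* See Section 4.

## 3. The barycenter of two Dirac masses detects the rank of a random matrix

We first reduce elementary instances to nonnegative least squares. We then build a Gaussian kernel that depends affinely on a hidden matrix, and whose barycenter reveals whether that matrix is singular. In this section constants are absolute and $r$ is a sufficiently large integer.

**Dirac inputs.** The next lemma is in the spirit of the convex reformulation in Janati et al. (2020, Section 4). Recall that a Gaussian kernel matrix on distinct points is positive definite.

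**Lemma 1.** *In an elementary instance, let $\gamma=(\mathbf K\alpha_1\odot\mathbf K\alpha_2)^{1/2}$. Let $d^\star$ be the maximizer and $P$ the value of*

$$\max_{d\ge0}\ 2\langle\gamma,d\rangle-\langle d,\mathbf Kd\rangle .\tag{2}$$

*Then $F^\star=-\frac12\log P$, and the unique barycenter is $\alpha^\star=d^\star\odot\gamma/P$.*

*Proof.* Given $\alpha$, set $d=e^h\odot\alpha$. Then $\alpha=d\odot\mathbf Kd$ and $\langle d,\mathbf Kd\rangle=1$. A Dirac mass has only one coupling with $\alpha$, so

$$-F(\alpha)=\langle\alpha,\log\gamma+h\rangle=\sum_i\alpha_i\log\frac{\gamma_i}{(\mathbf Kd)_i}\le\log\langle\gamma,d\rangle\le\tfrac12\log P.\tag{3}$$

The first inequality is Jensen's. The second follows by evaluating (2) at $\langle\gamma,d\rangle d$, and equality forces $d=d^\star/\sqrt P$.

Conversely, optimality in (2) gives $\mathbf Kd^\star=\gamma$ on the support of $d^\star$, and $\langle d^\star,\mathbf Kd^\star\rangle=P$. For $d=d^\star/\sqrt P$, the vector $d\odot\mathbf Kd$ therefore lies in $\Delta_n$, has potential $h=-\log\mathbf Kd$, and gives equality in (3). ∎

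**A differentiation rule.** The nonlinear terms of a Gaussian kernel tend to remove near-singularity. We cancel them by numerical differentiation. Set $\ell=\lceil4\log_2r\rceil$.

**Lemma 2.** *There is an odd signed measure $\nu$, with support $\mathcal T\subset[-\frac12,\frac12]\setminus\{0\}$ of at most $2\ell+4$ points, such that*

$$\|\nu\|_1\le2\ell,\qquad\int t\,d\nu=1,\qquad\int t^kd\nu=0\quad(k=0,2,3,\dots,\ell).$$

*Proof.* Bernstein's inequality gives $|p'(0)|\le2\ell\max_{|t|\le1/2}|p(t)|$ for polynomials of degree at most $\ell$. By separation, the functional $p\mapsto p'(0)/(2\ell)$ is a convex combination of signed point evaluations. By Carathéodory's theorem, $\ell+2$ of them suffice. Multiply the resulting measure by $2\ell$ and take its odd part. ∎

Let $\mu=|\nu|/\|\nu\|_1$, which is a symmetric probability measure. Define the positive semidefinite kernel $\Sigma(t,t')=\sum_{k\ge2}(tt')^k$. Then

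$$\langle\nu,\Sigma\nu\rangle\le4\ell^2\sum_{k>\ell}4^{-k}\le r^{-6}.\tag{4}$$

**Embedding a matrix in a Gaussian kernel.** Let $N=2r$. Consider a positive definite $N\times N$ matrix $G=I+A$ and a vector $b$ such that

$$A_{ii}=0,\qquad\sum_jA_{ij}^2\le\tfrac{11}{12}\ \text{ for all } i,\qquad\|b\|_\infty\le\tfrac1{2N},\qquad\langle b,G^{-1}b\rangle\le\tfrac12.\tag{5}$$

For indices $p=(i,t)$ and $p'=(j,t')$ in $\{1,\dots,N\}\times\mathcal T$, define

$$M_{pp'}=1+tt'G_{ij}+\mathbb 1_{i=j}\,\Sigma(t,t'),\qquad\omega_p=1+tb_i+\frac1N\int\Sigma(t,t')\,d\mu(t').$$

The matrix $M$ is affine in $G$, and its diagonal $M_{pp}=1/(1-t^2)$ does not depend on $G$.

**Proposition 1.** *There are distinct points $y_p$ and a point $y_0$ in a Euclidean space, with $|y_p|^2\le\frac12\log\frac43$ and $|y_0|^2=\frac12$, such that*

$$e^{-|y_p-y_{p'}|^2}=\frac{M_{pp'}}{\sqrt{M_{pp}M_{p'p'}}},\qquad e^{-|y_0-y_p|^2}=\frac{\omega_p}{\sqrt{e\,M_{pp}}},\tag{6}$$

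$$|y_p-y_{p'}|^2\ge\tfrac12\big(t^2+t'^2-2tt'G_{ij}\big).\tag{7}$$

*Proof.* The entry $M_{pp'}$ equals $1/(1-tt')$ if $i=j$, and $1+tt'A_{ij}$ otherwise. Hence $\log M_{pp'}=\sum_{k\ge1}(tt')^k(H_k)_{ij}$, where

$$H_k=\tfrac1k\big(I+(-1)^{k+1}A^{\odot k}\big).$$

Here $H_1=G$. For $k\ge2$, diagonal dominance and (5) give $H_k\succeq I/(12k)$. The square-summable sequences $z_p=(t^kH_k^{1/2}e_i)_{k\ge1}$ thus satisfy $\langle z_p,z_{p'}\rangle=\log M_{pp'}$.

Next, extend $t\mapsto\omega_{(i,t)}$ to the complex disc $|t|\le3/2$. There $|\Sigma(t,t')|\le9/4$, so

$$|\omega_{(i,t)}-1|\le3/N\qquad\text{and}\qquad|\log\omega_{(i,t)}|\le6/N.\tag{8}$$

Write $\log\omega_{(i,t)}=\sum_{k\ge1}t^k\beta_k(i)$. Then $\beta_1=b$, and Cauchy's estimate gives $|\beta_k(i)|\le(6/N)(2/3)^k$. Therefore

$$\sum_{k\ge1}\langle\beta_k,H_k^{-1}\beta_k\rangle\le\frac12+\frac{432}N\sum_{k\ge2}k\Big(\frac49\Big)^k\le1 .$$

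Append one coordinate to $(H_k^{-1/2}\beta_k)_{k\ge1}$ to obtain a unit vector $z_0$. It satisfies $\langle z_0,z_p\rangle=\log\omega_p$.

The points $y=z/\sqrt2$ span a finite-dimensional space and satisfy (6) and the norm bounds. Keeping only the block $k=1$ gives (7). This also shows that the $y_p$ are distinct, because $0\notin\mathcal T$ and $|G_{ij}|<1$ for $i\ne j$. ∎

**The instance.** Take a new orthogonal unit vector $\mathbf e$ and put $y_\pm=y_0\pm\mathbf e/2$. The support consists of the points $y_p$ and $y_\pm$, and the inputs are $\delta_{y_+}$ and $\delta_{y_-}$. All squared distances are at most $2$. The instance is therefore elementary, with $n=N|\mathcal T|+2=O(r\log r)$.

Let $d^\sharp$ maximize $R(d)=2\langle\omega,d\rangle-\langle d,Md\rangle$ over $d\ge0$. Define

$$R_0=1+\frac{\langle\mu,\Sigma\mu\rangle}N,\qquad\Gamma=R(d^\sharp)-R_0,\qquad x^\sharp_i=\sum_tt\,d^\sharp_{(i,t)},\qquad Z(\alpha)=\sum_i\Big|\sum_t\frac{t\,\alpha_{(i,t)}}{\omega_{(i,t)}}\Big|.$$

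Neither $R_0$ nor the function $Z$ depends on $G$.

**Proposition 2.**

*(i) $F^\star=\phi\big((R_0+\Gamma)/e\big)$ for a fixed function $\phi$ with $\phi'\le-c$ on $[0,1]$.*

*(ii) $c\|x^\sharp\|_1\le Z(\alpha^\star)\le C\|x^\sharp\|_1$, and $|Z(\alpha)-Z(\alpha')|\le C\,W_1(\alpha,\alpha')$ for all $\alpha,\alpha'$.*

*(iii) $0\le\Gamma\le2\langle b,x^\sharp\rangle-\langle x^\sharp,Gx^\sharp\rangle\le\langle b,G^{-1}b\rangle$.*

*(iv) If $\|x\|_\infty\le1/(2\ell N)$, then $\Gamma\ge2\langle b,x\rangle-\langle x,Gx\rangle-r^{-6}|x|^2$.*

*Proof.* (i) Put $J=R(d^\sharp)/e$. By (6), $1-J$ is the squared distance from the unit Gaussian feature vector of $y_0$ to the cone generated by those of the $y_p$. Hence $J\in[0,1]$.

Let $q=e^{-1/4}$ and $\kappa=\cosh(1/2)$. Then

$$\mathbf K_{\pm,p}=\gamma_p=qe^{-|y_0-y_p|^2},\qquad\mathbf K_{+,-}=q^4,\qquad\gamma_\pm=q^2 .$$

By symmetry, the maximizer in (2) gives the same weight $s/2$ to $y_+$ and $y_-$. Maximizing first over the other coordinates yields

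$$P=q^2\max_{s\ge0}\big[(1-s)_+^2J+2s-\kappa s^2\big]=q^2\Theta(J),\qquad\Theta(J)=J+\frac{(1-J)^2}{\kappa-J}.$$

The maximum is attained at $s=(1-J)/(\kappa-J)\le1/\kappa$. We have $\Theta'=(1-s)^2\ge(1-1/\kappa)^2$ and $1/\kappa\le\Theta\le1$. Lemma 1 gives the claim with $\phi=-\frac12\log(q^2\Theta)$.

(ii) The same computation gives $d^\star_p=q(1-s)\sqrt{M_{pp}/e}\;d^\sharp_p$. By Lemma 1,

$$\alpha^\star_p=\frac{1-s}{e\,\Theta(J)}\,\omega_pd^\sharp_p,$$

which proves the first claim.

The function $Z$ is the maximum, over signs $\varsigma_i=\pm1$, of the integrals of $\varphi(y_p)=\varsigma_it/\omega_p$, with $\varphi(y_\pm)=0$. It suffices to show that each $\varphi$ is $C$-Lipschitz. By (8), $|\varphi(y_p)|\le2|t|$ and $t\mapsto t/\omega_{(i,t)}$ is $C$-Lipschitz on $[-\frac12,\frac12]$. By (7), $|y_p-y_{p'}|$ is at least $c|t-t'|$ if $i=j$, and at least $c(|t|+|t'|)$ if $i\neq j$. Finally, $|y_\pm-y_p|\ge1/2$.

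(iii) Let $d^0_{(i,t)}=\mu(t)/N$. Since $\mu$ is symmetric, $(\omega-Md^0)_{(i,t)}=tb_i$ and $R(d^0)=R_0$. For any $\xi$, with $x_i=\sum_tt\,\xi_{(i,t)}$, it follows that

$$R(d^0+\xi)-R_0=2\langle b,x\rangle-\langle x,Gx\rangle-\Big(\sum_p\xi_p\Big)^2-\sum_i\langle\xi_{(i,\cdot)},\Sigma\xi_{(i,\cdot)}\rangle.\tag{9}$$

Feasibility of $d^0$ gives $\Gamma\ge0$. Taking $\xi=d^\sharp-d^0$ gives the upper bounds.

(iv) Take $\xi_{(i,t)}=x_i\nu(t)$. Then $d^0+\xi\ge0$, and the claim follows from (9), Lemma 2 and (4). ∎

**The hidden matrix.** Let $W=XX^\top$, where $X$ has independent standard Gaussian entries. In the *regular case* $X$ is $r\times r$, and in the *singular case* it is $r\times(r-1)$. The following lemma is proved in Appendix A.

**Lemma 3.** *(i) If a randomized test between the two cases uses at most $r/20$ products with $W$, its two success probabilities sum to at most $1.1$.*

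*(ii) In each case, the following event has probability at least $0.9$:*

- *$\|W\|\le5r$, $\min_iW_{ii}\ge r/2$, and every nonzero eigenvalue of $W$ is at least $r^{-3/2}$;*
- *in the regular case, $W$ is invertible and $(W^{-1})_{11}\le200$;*
- *in the singular case, $\ker W$ is spanned by a unit vector $u$ with $u_1\ge1/(20\sqrt r)$ and $\|u\|_\infty\le2\sqrt{\log r/r}$.*

Work on this event. For a parameter $\sigma\in[r^{-5},r^{-2}]$, set

$$V=\frac W{6r}+\frac\sigma rI,\qquad G=\begin{pmatrix}I&V-I\\V-I&I\end{pmatrix},\qquad b=\sigma(e_1,e_1).$$

We have $0\prec V\preceq I$. The matrix $G$ acts as $V$ on vectors $(x,x)$ and as $2I-V$ on vectors $(x,-x)$. Moreover,

$$((I-V)^2)_{ii}\le1-V_{ii}\le\tfrac{11}{12},\qquad\langle b,G^{-1}b\rangle=2\sigma^2(V^{-1})_{11}\le2\sigma r .$$

Thus (5) holds. By (6), **one product with $\mathbf K$ can be simulated with two products with $W$**. The size $n$, the input vectors and $\gamma$ do not depend on $W$. Outside the event, our tests run the same simulation within the same budget, and answer arbitrarily if it breaks down.

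In the singular case, put $\theta_0=1/(8\ell\sqrt{r\log r})$. Proposition 2(iv) applies to $x=\theta_0(u,u)$. Since $r^{-6}\le\sigma/r$, it gives

$$\Gamma\ge4\sigma\theta_0u_1-4\sigma\theta_0^2/r\ge3\sigma\theta_0u_1.\tag{10}$$

**Proof of Theorem 1.** Take $r=100T$ and $\sigma=r^{-5}$.

In the regular case, $G\succeq r^{-3}I$. Proposition 2(iii) then gives $|x^\sharp|\le2r^3|b|$, so $\|x^\sharp\|_1\le4r^{-3/2}$.

In the singular case, write $x^\sharp=\theta(u,u)+x'$ with $x'\perp(u,u)$. The vector $(u,u)$ is an eigenvector of $G$, and $G\succeq r^{-3}I$ on its orthogonal complement. Hence

$$\Gamma\le4\sigma\theta u_1+2|b||x'|-r^{-3}|x'|^2\le4\sigma\theta u_1+2\sigma r^{-2}.$$

Since $2r^{-2}\le\theta_0u_1$, comparison with (10) gives $\theta\ge\theta_0/2$. Therefore

$$\|x^\sharp\|_1\ge\frac{\langle x^\sharp,(u,u)\rangle}{\|u\|_\infty}\ge\frac1{16\,\ell\log r}.$$

By Proposition 2(ii), $Z(\alpha^\star)$ is at most $Cr^{-3/2}$ in the regular case and at least $c/\log^2r$ in the singular case.

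Suppose an algorithm has $W_1$ error below a sufficiently small multiple of $1/\log^2T$, with probability at least $2/3$ on every instance. Thresholding $Z(\hat\alpha)$ then identifies each case with probability at least $0.9\cdot\frac23=0.6$. This test uses $2T\le r/20$ products with $W$, contradicting Lemma 3(i). The $\ell_1$ bound follows because the support has diameter at most $\sqrt2$. ∎

**Proof of Theorem 2.** Take $r=100T$ and $\sigma=\theta_0/(24000\,r^{3/2})$. Set

$$\Gamma_0=\frac{\sigma\theta_0}{20\sqrt r}\ge\frac c{(r\log r)^3}.$$

In the singular case, (10) gives $\Gamma\ge3\Gamma_0$. In the regular case, Proposition 2(iii) gives $\Gamma\le2400\,\sigma^2r=2\Gamma_0$. By Proposition 2(i), the values of $F^\star$ in the two cases are separated by a known interval of length $c\Gamma_0$.

Given an output $\hat\alpha$, the first identity in (3) lets us evaluate $F(\hat\alpha)$ to accuracy $r^{-4}$ with $O(\log r)$ further products. Suppose the algorithm has error below a sufficiently small multiple of $\Gamma_0$, with probability at least $2/3$ on every instance. We then identify each case with probability at least $0.6$, using $2T+O(\log r)\le r/20$ products with $W$. This contradicts Lemma 3(i). ∎

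## 4. A near-optimal algorithm

We combine a contracting proximal scheme (Doikov and Nesterov, 2020) with two ideas of Karmarkar et al. (2026): regularizing toward several past iterates, and learning part of the matrix whenever a step fails. Here a single envelope bound, in Lemma 5, pays for all failed steps. Constants in this section depend only on $\Lambda$, and the notation of Section 3 is no longer in force.

**Curvature.** Put $w_0=1$, $g_0=h$, $M_0=\mathbf K$, and $M_k=\mathbf K\operatorname{diag}(\alpha_k)\mathbf K$ for $k\ge1$. Each $M_k$ is positive semidefinite with diagonal at most $1$, and can be applied with at most two products. These fixed matrices control the Hessian everywhere.

**Lemma 4.** *The maps $\alpha\mapsto g_k$, $0\le k\le m$, are bounded by $C$ and are $C$-Lipschitz from $\ell_1$ to $\ell_\infty$. For positive $\alpha$ and $\sum_i\xi_i=0$, the quantity $\nabla^2F(\alpha)[\xi,\xi]$ is within a factor $C$ of*

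$$\sum_{k=0}^mw_k\langle e^{g_k}\odot\xi,\,M_k(e^{g_k}\odot\xi)\rangle .$$

The proof is in Appendix B. Below we use $\mathsf H(x,y)=\sum_i(\sqrt{x_i}-\sqrt{y_i})^2$, which satisfies

$$\tfrac14\|x-y\|_1^2\le\mathsf H(x,y)\le\min\{2,\mathrm{KL}(x|y)\}.$$

**Outer iterations.** Fix $T\ge2$, and set $\lambda=1/T$, $L=\lceil\log_2T\rceil$ and $B=1+(L+1)\log n$. Let $\alpha^0$ and all $x_t$ with $t\le0$ be uniform. In round $t=1,\dots,T$, define

$$\alpha^t(x)=\frac{(t-1)^2\alpha^{t-1}+(2t-1)x}{t^2},\qquad Q_t(x)=t^2F(\alpha^t(x)),\qquad\psi_t(x)=\lambda\sum_{l=0}^L2^{-l}\,\mathrm{KL}(x|x_{t-2^l}).$$

The round finds a positive $x_t\in\Delta_n$ with

$$\operatorname{osc}\nabla(Q_t+\psi_t)(x_t)\le\lambda^2,\tag{11}$$

and sets $\alpha^t=\alpha^t(x_t)$. The output is $\alpha^T$.

**Lemma 5.** *If (11) holds in every round, then*

$$F(\alpha^T)-F^\star\le\frac B{T^3},\qquad\sum_{t=1}^T\mathrm{KL}(x_t|x_{t-1})\le B,\qquad\sum_i\max_{0\le t\le T}x_t(i)\le4+LB.$$

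*Proof.* Write $E_t=t^2(F(\alpha^t)-F^\star)$. Convexity gives $E_t-E_{t-1}\le\langle\nabla Q_t(x_t),x_t-\alpha^\star\rangle$. By (11) and the three-point identity for KL,

$$E_t-E_{t-1}+\psi_t(x_t)\le\lambda^2+\lambda\sum_l2^{-l}\big[\mathrm{KL}(\alpha^\star|x_{t-2^l})-\mathrm{KL}(\alpha^\star|x_t)\big].$$

When summed over $t$, the bracket telescopes to at most $2^l\log n$. Hence $E_T+\sum_t\psi_t(x_t)\le\lambda B$, which proves the first two claims.

For the third, fix $i$ and put $y_s=\sqrt{x_s(i)}$. Let $\bar y_l(t)$ be the mean of $y_s$ over $t-2^l<s\le t$. By Cauchy–Schwarz, for $t\le T$,

$$(\bar y_l(t)-\bar y_{l+1}(t))^2\le\tfrac14D_l(i),\qquad D_l(i):=2^{-l}\sum_{s=1}^T(y_s-y_{s-2^l})^2 .$$

Also $\bar y_L(t)^2\le\frac1n+\frac1T\sum_{s=1}^Tx_s(i)$. Since $y_t=\bar y_0(t)$, telescoping in $l$ gives

$$x_t(i)\le\frac2n+\frac2T\sum_{s=1}^Tx_s(i)+\frac L2\sum_{l<L}D_l(i).$$

The right side does not depend on $t$. Sum over $i$, and use $\sum_{i,l}D_l(i)\le\lambda^{-1}\sum_t\psi_t(x_t)\le B$. ∎

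**Inner iterations.** We keep matrices $\hat M_k$, initially zero and shared across all rounds. Fix a round, drop the index $t$ from $Q_t$ and $\psi_t$, and put $p=x_{t-1}$. Compute vectors $s_k$ within $\lambda$, in $\ell_\infty$, of $e^{g_k}$ evaluated at $\alpha^t(p)$. Define

$$q(\xi)=\sum_{k=0}^mw_k\langle s_k\odot\xi,M_k(s_k\odot\xi)\rangle,\qquad\mathcal N(\xi)=\min_{\xi=\xi'+\xi''}\Big(\lambda\sum_i\frac{\xi_i'^2}{p_i}+\|\xi''\|_1^2\Big).$$

Let $\hat q$ be defined like $q$, with the current $\hat M_k$ in place of $M_k$. For $\eta\ge\lambda$, set

$$\mathcal D_\eta=\{x\in\Delta_n:\mathsf H(x,p)\le\eta\},\qquad U(\xi)=\hat q(\xi)+\mathcal N(\xi)+\eta\|\xi\|_1^2 .$$

The set $\mathcal D_\eta$ is convex. The function $U$ is convex, homogeneous of degree two, and known to the algorithm. Let $\tilde\nabla Q$ be an estimate of $\nabla Q$ with uniform error at most $\zeta=c_0T^{-8}$, which costs $O_\Lambda(m\log T)$ products. The constants $C_1,c_0,C_2$ are chosen below, in that order.

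> **Algorithm 1 (one round).** For $\eta=\lambda,2\lambda,4\lambda,\dots$:
>
> 1. Set $x\leftarrow\arg\min_{\mathcal D_\eta}\psi$.
> 2. Repeat the following trial until $\lceil C_2(\eta/\lambda)\log T\rceil$ trials have been accepted.
>    - Set $y\leftarrow\arg\min_{y\in\mathcal D_\eta}\langle\tilde\nabla Q(x),y\rangle+C_1U(y-x)+\psi(y)$.
>    - For each $k$, put $v_k=s_k\odot(y-x)$, $\rho_k=(M_k-\hat M_k)v_k$ and $z_k=\rho_k/\sqrt{\langle v_k,\rho_k\rangle}$, with $0/0=0$. Update $\hat M_k\leftarrow\hat M_k+z_kz_k^\top$.
>    - If $\tau:=\sum_kw_k\sum_ip_iz_k(i)^2\le\lambda$, accept the trial and set $x\leftarrow y$.
> 3. Set $\hat x\leftarrow\arg\min_{\Delta_n}\langle\tilde\nabla Q(x),\cdot\rangle+\psi$. If $\operatorname{osc}(\tilde\nabla Q(\hat x)+\nabla\psi(\hat x))\le\lambda^2/2$, return $x_t=\hat x$.

All these minimizers are positive, because $p$ is positive and $\psi$ has infinite slope at the boundary. By Cauchy–Schwarz, the updates preserve $0\preceq\hat M_k\preceq M_k$. In particular $\|z_k\|_\infty\le1$. For small $c_0$, any returned point satisfies (11).

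**Lemma 6.** *Let $x^*$ minimize $Q+\psi$ on $\Delta_n$. If $x^*\in\mathcal D_\eta$, then the test in step 3 succeeds.*

*Proof.* We first compare $\mathcal N$ with $\mathsf H$. For $x,y\in\mathcal D_\eta$, let $O=\{i:\sqrt{x_i}+\sqrt{y_i}>4\sqrt{p_i}\}$. On $O$ we have $\sqrt{x_i}+\sqrt{y_i}\le2(\sqrt{x_i}+\sqrt{y_i}-2\sqrt{p_i})$, so $\sum_{i\in O}(\sqrt{x_i}+\sqrt{y_i})^2\le16\eta$. Take $\xi''$ to be the restriction of $x-y$ to $O$. Cauchy–Schwarz then gives

$$\mathcal N(x-y)\le16(\lambda+\eta)\,\mathsf H(x,y).\tag{12}$$

Next, let $x\in\mathcal D_\eta$. By Lemma 4, $s_k$ is within $C\sqrt\eta$ of $e^{g_k}$ evaluated at $\alpha^t(x)$. We also have $\langle v,M_kv\rangle\le\|v\|_1^2$ and $\nabla^2Q=(2-1/t)^2\nabla^2F$. Therefore

$$c\,q(\xi)-C\eta\|\xi\|_1^2\le\nabla^2Q(x)[\xi,\xi]\le Cq(\xi)+C\eta\|\xi\|_1^2 .\tag{13}$$

Consider an accepted trial, with $\xi=y-x$ and with $\hat q$ and $U$ taken before the update. For any decomposition $\xi=\xi'+\xi''$,

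$$q(\xi)-\hat q(\xi)=\sum_kw_k\langle z_k,v_k\rangle^2\le C\Big(\tau\sum_i\frac{\xi_i'^2}{p_i}+\|\xi''\|_1^2\Big).$$

Since $\tau\le\lambda$, we get $q(\xi)\le\hat q(\xi)+C\mathcal N(\xi)$. By (13), for $C_1$ large enough,

$$Q(y)\le Q(x)+\langle\nabla Q(x),\xi\rangle+C_1U(\xi).\tag{14}$$

Let $\operatorname{gap}(x)=(Q+\psi)(x)-(Q+\psi)(x^*)$. It is at least the Bregman divergence of $Q$ from $x^*$ to $x$, plus $\lambda\,\mathrm{KL}(x|x^*)$. Together with $\hat q\le q$, (12) and (13), this gives

$$U(x^*-x)\le C(\eta/\lambda)\operatorname{gap}(x).$$

Now compare $y$ with $x+\theta(x^*-x)$ in the minimization defining $y$. By (14) and convexity,

$$\operatorname{gap}(y)\le(1-\theta+C\theta^2\eta/\lambda)\operatorname{gap}(x)+4\zeta .$$

Taking $\theta$ to be a small multiple of $\lambda/\eta$ makes the factor at most $1-c\lambda/\eta$.

The initial gap is at most $CT$, since step 1 minimizes $\psi$ and $\|\nabla Q\|_\infty\le CT$. It suffices to treat $\eta\le4$: as soon as $\eta\ge2$ we have $\mathcal D_\eta=\Delta_n$, and the present argument shows that the round stops there. For $C_2$ large, step 2 thus ends with $\operatorname{gap}(x)\le CT\zeta$.

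Pinsker's inequality now gives $\|x-x^*\|_1\le CT\sqrt\zeta$. The gradient $\nabla Q$ is $C$-Lipschitz from $\ell_1$ to $\ell_\infty$, and $\psi$ is $\lambda$-strongly convex in $\ell_1$. Hence $\|\hat x-x^*\|_1\le CT^2\sqrt\zeta$. Up to an additive constant, $\nabla\psi(\hat x)=-\tilde\nabla Q(x)$. The tested oscillation is therefore at most $CT^2\sqrt\zeta=C\sqrt{c_0}\,\lambda^2$, which is below $\lambda^2/2$ for small $c_0$. ∎

**Proof of Theorem 3.** For each $k$ and $i$, the sum of $z_k(i)^2$ over all trials is at most $(M_k)_{ii}\le1$. A rejected trial has $\tau>\lambda$. Each round thus has finitely many rejections, and it terminates by Lemma 6.

*Rejected trials.* By Lemma 5, the sum of $\tau$ over the whole run is at most

$$2\sum_i\max_tx_t(i)\le2(4+LB).$$

There are therefore $O(TLB)$ rejected trials.

*Accepted trials.* By (11), $\operatorname{gap}(x_t)\le\lambda^2$, so $\mathsf H(x_t,x^*)\le\lambda$ and $\mathsf H(x^*,p)\le2\lambda+2\mathrm{KL}(x_t|x_{t-1})$. By Lemma 6, the last value of $\eta$ in round $t$ is at most $4\lambda+4\mathrm{KL}(x_t|x_{t-1})$. By Lemma 5, the sum of $\eta/\lambda$ over the whole run is $O(TB)$. There are therefore $O_\Lambda(TB\log T)$ accepted trials.

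Each trial costs $O_\Lambda(m\log T)$ products, and the trials dominate the other costs. In total, $O_\Lambda(mT\log^3T\log n)$ products give error $O(\log T\log n/T^3)$. It remains to take $T=\lceil C\delta^{-1/3}\log^{2/3}(n/\delta)\rceil$. ∎

## 5. Applications

**Sinkhorn-like iterations.** With two inputs, the iteration of Janati et al. (2020) uses five products per step, so Theorems 1 and 2 apply to it. They also apply to its damped or extrapolated variants, and to gradient, quasi-Newton and Newton–Krylov methods implemented through kernel products.

In particular, suppose a method guarantees $\ell_1$ error at most $n^{O(1)}(1-\rho_n)^T$ after $T$ products on all elementary instances. For the sizes $n$ in Theorem 1, this forces $\rho_n=O(\log^2n/n)$. The corresponding contraction gap for two-input IBP is an absolute constant.

**Positive histograms.** Janati et al. work with strictly positive inputs, and the lower bounds hold there too. For fixed $T$, our kernels form a compact family, the objective is jointly continuous in all its data, and the barycenter of the Dirac masses is unique. Mixing each input with a small uniform component therefore changes the objective and its minimizers by a uniformly small amount. Theorems 1 and 2 follow with $c/2$ in place of $c$.

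**Scope.** The hard supports have dimension growing with $n$. The lower bounds do not cover algorithms that use the coordinates of the points, a known grid structure, or kernels at several values of $\varepsilon$. Theorem 3 counts kernel products only. Its constant is exponential in $\Lambda$, and we make no claim that its auxiliary convex programs are cheap.

## Conclusion

Debiasing changes the complexity of the barycenter problem. With a bounded cost-to-regularization ratio, the IBP barycenter of two measures needs logarithmically many kernel products. The debiased objective needs $\delta^{-1/3}$ products, up to logarithmic factors, and approximating its minimizer can require nearly as many products as there are support points.

## A. Proof of Lemma 3

(i) We use the Schur complement argument of Braverman et al. (2020). After conditioning on its randomness, we may assume that the test is deterministic and makes exactly $\lfloor r/20\rfloor$ orthonormal queries.

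Suppose $W'=YY^\top$ is a Wishart matrix with $k$ degrees of freedom on a subspace $E$, and $v\in E$ is a unit vector. Put $a=Y^\top v$ and $s=|a|^2\sim\chi^2_k$. Then

$$W'v=sv+\sqrt s\,z,\qquad W'-\frac{W'vv^\top W'}s=Y\Big(I-\frac{aa^\top}s\Big)Y^\top .$$

By Gaussian rotation invariance, $z$ is standard Gaussian on $E\cap v^\perp$, and the last matrix is Wishart on $E\cap v^\perp$ with $k-1$ degrees of freedom. These two objects and $s$ are mutually independent.

Apply this inductively to the successive Schur complements of $W$. At each step the subtracted part is determined by the past. The transcript is thus the same function, in both cases, of independent Gaussian vectors and independent chi-square variables. Only the chi-square laws differ: at step $j$ they have $r-j+1$ or $r-j$ degrees of freedom.

Let $\Psi$ be the logarithm of the Gamma function, which satisfies $\Psi''(x)\le1/(x-1)$ for $x>1$. Then

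$$\mathrm{KL}(\chi_k^2|\chi^2_{k-1})=\Psi(\tfrac{k-1}2)-\Psi(\tfrac k2)+\tfrac12\Psi'(\tfrac k2)\le\frac1{4(k-3)}.$$

For large $r$, the two transcript laws therefore have relative entropy at most $1/70$. By Pinsker's inequality, their total variation distance is below $0.1$.

(ii) With probability tending to one, $\|X\|\le(2+o(1))\sqrt r$ (Davidson and Szarek, 2001). Likewise $\min_iW_{ii}\ge r/2$, by chi-square concentration and a union bound.

For square $X$, the variable $r\lambda_{\min}(W)$ converges in law to an almost surely positive limit (Edelman, 1988). Deleting a column of $X$ cannot decrease its smallest singular value. So the eigenvalue bound also holds with probability tending to one, in both cases.

In the regular case, $1/(W^{-1})_{11}$ is the squared distance from the first row of $X$ to the span of the others. It has law $\chi^2_1$, and $\mathbb P(\chi_1^2<1/200)<0.06$.

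In the singular case, $u$ is uniform on the sphere up to a sign, which we choose so that $u_1\ge0$. The probability that $u_1<1/(20\sqrt r)$ tends to a limit below $0.04$. The bound $\mathbb P(|u_i|>t)\le2e^{-rt^2/2}$ shows that the condition on $\|u\|_\infty$ fails with probability at most $2/r$. ∎

## B. Proof of Lemma 4

We differentiate the Sinkhorn equations, as Lavenant et al. (2024) do on the diagonal.

**Bounds.** Equation (1) and the normalization give $0\le g_k\le\Lambda$ and $|f_k|\le\Lambda$ for $k\ge1$. For $d=e^h\odot\alpha$, the identity $\langle d,\mathbf Kd\rangle=1$ gives $1\le\|d\|_1\le e^{\Lambda/2}$. Hence $-\Lambda/2\le h\le\Lambda$.

Dots denote derivatives in the direction $\xi$ at a positive $\alpha$. The estimates below show that the linearized systems are invertible, so the potentials are smooth by the implicit function theorem. The Lipschitz bounds extend to the boundary by continuity.

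**Cross terms.** Fix $k\ge1$ and drop it from $f_k$ and $g_k$. Set $\kappa_{ij}=e^{f_i+g_j}\mathbf K_{ij}\in[e^{-2\Lambda},e^{2\Lambda}]$. The matrices $P=\kappa\operatorname{diag}(\alpha)$ and $P^*=\kappa^\top\operatorname{diag}(\alpha_k)$ are stochastic, and adjoint between $L^2(\alpha)$ and $L^2(\alpha_k)$. Differentiating (1) gives

$$\dot g=-P^*\dot f,\qquad(I-PP^*)\dot f=-\kappa\xi .$$

Since $P_{ij}\ge e^{-2\Lambda}\alpha_j$, the operator $PP^*$ contracts $\operatorname{osc}$ by the factor $1-e^{-2\Lambda}$. Thus $\operatorname{osc}\dot f\le C\|\xi\|_1$. The normalization gives $\langle\alpha_k\odot e^f,\dot f\rangle=0$, so $\|\dot g\|_\infty\le\|\dot f\|_\infty\le C\|\xi\|_1$.

The vector $\kappa\xi$ has $\alpha_k$-mean zero. On such vectors, the self-adjoint operator $PP^*$ has spectrum in $[0,1-e^{-2\Lambda}]$. Therefore

$$\langle\dot g,\xi\rangle=\langle(I-PP^*)^{-1}\kappa\xi,\kappa\xi\rangle_{L^2(\alpha_k)}$$

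is within a factor $C$ of $\|\kappa\xi\|^2_{L^2(\alpha_k)}$. Since $|f|\le\Lambda$, it is also within a factor $C$ of $\langle e^g\odot\xi,M_k(e^g\odot\xi)\rangle$.

**Symmetric term.** Now set $\kappa_{ij}=e^{h_i+h_j}\mathbf K_{ij}\in[e^{-2\Lambda},e^{2\Lambda}]$ and $P=\kappa\operatorname{diag}(\alpha)$. Differentiating (1) gives $(I+P)\dot h=-\kappa\xi$. Integrating against $\alpha$ shows that $\langle\alpha,\dot h\rangle=0$. Hence $\|P\dot h\|_\infty\le(1-e^{-2\Lambda})\|\dot h\|_\infty$, and so $\|\dot h\|_\infty\le C\|\xi\|_1$.

Because $\mathbf K$ is positive semidefinite, $P$ is self-adjoint on $L^2(\alpha)$ with spectrum in $[0,1]$. With $\varphi=\xi/\alpha$,

$$-\langle\dot h,\xi\rangle=\langle\varphi,(I+P)^{-1}P\varphi\rangle_{L^2(\alpha)}.$$

This lies between $\frac12$ and $1$ times $\langle\varphi,P\varphi\rangle_{L^2(\alpha)}=\langle e^h\odot\xi,\mathbf K(e^h\odot\xi)\rangle$. Adding the cross terms with their weights proves the lemma. ∎
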